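# Beyond Absolute Continuity: Sharp Thresholds for Universal Simulation of Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu showed that one sample from an unknown absolutely continuous distribution suffices to simulate any target distribution arbitrarily well. We determine how far absolute continuity can be relaxed when a fixed number $n\ge2$ of i.i.d. samples is available. Suppose the target is continuous, and all that is known about the seed is that its distribution function has modulus of continuity $o(h)$. We prove that the Kolmogorov–Smirnov error can be made to vanish for all such seeds if and only if $\liminf_{r\to0}h(r)(\log\frac1r)^{1/(n-1)}<\infty$. If this lower limit is zero, the total variation error can be made to vanish too. In particular, two samples suffice for all Hölder seeds. Over all continuous seeds, the minimax Kolmogorov–Smirnov error for a continuous target is exactly $1/(2\,n!)$. Finally, for seeds on a known countable alphabet and a continuous target, we construct universal simulators whose Kolmogorov–Smirnov error, for each fixed seed, is asymptotic to the optimal non-universal error as $n\to\infty$.

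**Index terms:** Universal simulation, random number generation, singular distribution, randomness extractor, Ramsey theory

## 1 Introduction

A universal simulator turns i.i.d. samples from an unknown seed distribution $P$ into a random variable whose distribution is close to a prescribed target $Q$. Yu [1, Thm. 3.1] proved that for every $Q$ there are Borel functions $f_k:\mathbb R\to\mathbb R$ such that the law of $f_k(X)$ tends to $Q$ in total variation whenever $X$ has a density. This extends to any class of seeds dominated by one known continuous distribution [1, Thm. 5.2].

For singular continuous seeds in general, [1] gives only upper bounds on the Kolmogorov–Smirnov error that decay with the number $n$ of samples. These are $e^{-\omega(n)}$, and $e^{-\alpha\Omega(n\log n)}$ when the distribution function is $\alpha$-Hölder [1, Cor. 3.2]. For discrete seeds, [1, Thm. 3.3] identifies the exponent of the error.

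These results raise two questions.

1. How much regularity of the seed is needed for vanishing error with a *fixed* number of samples?
2. When vanishing error is impossible, what is the exact price of not knowing the seed?

We answer the first question by a sharp threshold on the modulus of continuity. We answer the second for the class of all continuous seeds, and asymptotically for seeds on a known countable alphabet.

Universal random number generation from discrete sources goes back to von Neumann [2] and Elias [3], who used the equiprobability of sequences of the same type. Hayashi [4] and Seroussi and Weinberger [5] obtained refined asymptotics for the amount of randomness that can be extracted. Our discrete simulator also starts from types, but it makes the rounding errors of different types cancel.

For continuous seeds, our achievability proof builds on the extractors for independent sources of Chor and Goldreich [6]. Lemma 2.1 is a version of their probabilistic argument, which we apply at infinitely many scales. Other uses of independence in this spirit include Zimand's two-source theorem for the Kolmogorov complexity of infinite sequences [7] and Bourgain's Fourier decay for multiplicative convolutions [8].

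Our converse has two origins. The exponent $1/(n-1)$, and the counting by convexity, come from the work of Kővári, Sós and Turán [9] and Erdős [10] on complete partite subhypergraphs. Products of perfect sets inside a set of positive measure were found by Eggleston [11]; see also Buczolich [12] on product sets and Hausdorff measures. Mazurkiewicz [13] and Laver [14] found subsequences of measurable functions that converge on perfect sets and on their products, respectively. Our main tool, Lemma 2.2, places one product measure inside infinitely many sets at once and controls the modulus of continuity of its factors.

### 1.1 Problem Formulation

We use the framework of [1]. Fix a target $Q$ on $\mathbb R$ with distribution function $G$. The total variation (TV) and Kolmogorov–Smirnov (KS) distances between $Q'$ and $Q$ are the suprema of $|Q'(B)-Q(B)|$ over Borel sets $B$ and over half-lines $B=(-\infty,y]$, respectively.

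**Definition 1.1.** A *simulator* is a Borel function $f:\mathbb R^n\to\mathbb R$. For $\theta\in\{\mathrm{KS},\mathrm{TV}\}$ its error is
$$\operatorname{err}_\theta(f,P)=|P^n\circ f^{-1}-Q|_\theta .$$
For a class $\mathcal P$ of seeds, $\mathcal E_\theta(\mathcal P^{(n)},Q)\asymp0$ means that some sequence of simulators $f_k:\mathbb R^n\to\mathbb R$ satisfies $\operatorname{err}_\theta(f_k,P)\to0$ for every $P\in\mathcal P$.

**Definition 1.2.** A *gauge* is a non-decreasing function $h:(0,1)\to(0,\infty)$ with $h(0+)=0$. Put $\omega_P(r)=\sup_xP([x,x+r])$. The classes $\mathcal P_{O(h)}$ and $\mathcal P_{o(h)}$ consist of the distributions with $\omega_P(r)=O(h(r))$ and $\omega_P(r)=o(h(r))$, respectively, as $r\to0$. For $n\ge2$ put
$$\tau_n(h)=\liminf_{r\to0}\,h(r)\big(\log\tfrac1r\big)^{1/(n-1)} .$$

We write $\mathcal P_{\rm c}$ and $\mathcal P_{\rm ac}$ for the continuous and the absolutely continuous distributions, and $[N]=\{1,\dots,N\}$. We also put
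$$\gamma_n(Q)=\sup_y\operatorname{dist}\big(G(y),\tfrac1{n!}\mathbb Z\big),$$
which equals $1/(2\,n!)$ for continuous $Q$. Table 1 summarizes the results.

| Seeds | Result in [1] | This paper |
|---|---|---|
| $\mathcal P_{O(h)}$, $n=1$ | vanishing TV error on $\mathcal P_{\rm ac}$ | vanishing error iff $\liminf h(r)/r<\infty$ (Prop. 2.1) |
| $\mathcal P_{o(h)}$, $n\ge2$ | KS error $e^{-\omega(n)}$ | vanishing KS error iff $\tau_n(h)<\infty$ (Thm. 2.1) |
| Hölder | KS error $e^{-\alpha\Omega(n\log n)}$ | vanishing TV error with $n=2$ (Cor. 2.1) |
| $\mathcal P_{\rm c}\setminus\mathcal P_{\rm ac}$ | KS error $e^{-\omega(n)}$ | minimax error $1/(2\,n!)$ in KS and $1$ in TV (Thm. 2.2) |
| known countable alphabet | KS error $e^{o(n)}p_*^n$ | KS error $(\frac12+o(1))p_*^n$, optimal (Thm. 3.1) |

*Table 1: Results for a continuous target. Here $p_*=\max_xP(\{x\})$.*

For achievability it suffices to simulate the uniform distribution. Let $G^{-1}$ be the quantile function on $(0,1)$, extended by $0$ at the endpoints. Let $Y=G^{-1}(U)$, where $U$ takes values in $[0,1]$. If the law of $U$ lies between $1-\epsilon$ and $1+\epsilon$ times the uniform law, then the law of $Y$ lies between $(1-\epsilon)Q$ and $(1+\epsilon)Q$. Also, $G^{-1}(t)\le y$ is equivalent to $t\le G(y)$ for $t\in(0,1)$. So the KS error of $Y$ is at most that of $U$ plus $\Pr(U\in\{0,1\})$.

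## 2 Universal Simulation from Continuous Seed Distributions

We construct unfavorable seeds on $\Omega=\{0,1\}^{\mathbb N}$, which carries the fair-coin measure $\lambda$. A *cylinder of level $\ell$* fixes the first $\ell$ digits. Binary expansion maps $\Omega$ onto $[0,1]$ and $\lambda$ to Lebesgue measure. The preimage of an interval of length at most $2^{-\ell}$ meets at most three cylinders of level $\ell$. Hence the image of a distribution $\mu$ on $\Omega$ belongs to $\mathcal P_{o(h)}$ whenever
$$\max_{I\text{ of level }\ell}\mu(I)=o\big(h(2^{-\ell-1})\big).\tag{1}$$

### 2.1 One sample

We first show that, on the scale of gauges, one sample cannot go beyond absolute continuity.

**Proposition 2.1.** *Assume $Q$ is not a point mass, $h$ is a gauge, and $\theta\in\{\mathrm{KS},\mathrm{TV}\}$. Then $\mathcal E_\theta(\mathcal P_{O(h)}^{(1)},Q)\asymp0$ if and only if $\liminf_{r\to0}h(r)/r<\infty$.*

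*Proof.* If the lower limit is finite, covering by short intervals shows that every $P\in\mathcal P_{O(h)}$ has a Lipschitz distribution function. So [1, Thm. 3.1] applies.

Now let $h(r)/r\to\infty$, and suppose that $f_k$ has vanishing KS error on $\mathcal P_{O(h)}$. Choose $y$ with $g:=G(y)\in(0,1)$, and let $E_k\subseteq\Omega$ be the preimage of $\{f_k\le y\}$. Bounded densities belong to $\mathcal P_{O(h)}$. Hence $\mu(E_k)\to g\mu(\Omega)$ for every measure $\mu$ with bounded density relative to $\lambda$. This remains true after we shrink $E_k$ to a compact set, losing $\lambda$-measure at most $2^{-k}$.

Put $c=2/g$. Choose $\ell_1<\ell_2<\cdots$ such that $2^\ell h(2^{-\ell-1})\ge jc^j$ for all $\ell\ge\ell_j$. Start with $\mu_0=\lambda$ and $k_0=0$. Given $\mu_{j-1}$, choose $k_j>k_{j-1}$ such that $\mu_{j-1}(I\cap E_{k_j})\ge\mu_{j-1}(I)/c$ for all cylinders $I$ of level $\ell_j$. Obtain $\mu_j$ by conditioning on $E_{k_j}$ inside each such $I$, keeping the mass of $I$. Then $\mu_j\le c\mu_{j-1}\le c^j\lambda$.

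The weak limit $\mu$ of the $\mu_j$ gives mass one to each compact set $E_{k_j}$. A cylinder $I$ of level $\ell\in[\ell_j,\ell_{j+1})$ has $\mu(I)=\mu_j(I)\le h(2^{-\ell-1})/j$, so (1) holds. For the image of $\mu$, every $f_{k_j}$ has KS error at least $1-g$, a contradiction. ∎

### 2.2 Two or more samples

A second sample moves the threshold from $r$ to $1/\log\frac1r$. The following is our main result.

**Theorem 2.1.** *Assume $n\ge2$ and $h$ is a gauge.*

*(a) If $\tau_n(h)<\infty$, then $\mathcal E_{\rm KS}(\mathcal P_{o(h)}^{(n)},Q)\asymp0$ for every $Q$.*

*(b) If $\tau_n(h)=0$, then for every $Q$ there are simulators $f_k:\mathbb R^n\to\mathbb R$ with the following property. For each $P\in\mathcal P_{O(h)}$ there is $C_P<\infty$ such that*
$$\big|P^n(f_k\in B)-Q(B)\big|\le\frac{C_P}{k}\,Q(B)\quad\text{for all }k\text{ and all Borel }B.\tag{2}$$

*(c) If $\tau_n(h)=\infty$ and $\gamma_n(Q)>0$, then for every sequence of simulators $f_k:\mathbb R^n\to\mathbb R$ there is a singular $P\in\mathcal P_{o(h)}$ on $[0,1]$ with $\limsup_k\operatorname{err}_{\rm KS}(f_k,P)>0$.*

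*In particular, for continuous $Q$,*
$$\mathcal E_{\rm KS}(\mathcal P_{o(h)}^{(n)},Q)\asymp0\iff\tau_n(h)<\infty .$$

**Remark 2.1.** By (2), the TV error vanishes, as do the Rényi divergences of all orders in $[0,\infty]$ in both directions. The assumption $\gamma_n(Q)>0$ in (c) is necessary, by the proof of Theorem 2.2.

The proof uses two lemmas. The first follows the method of [6].

**Lemma 2.1.** *Let $W_1,\dots,W_J\subseteq[N]^n$ and $Z=8J(N+1)^n$. There is $A:[N]^n\to\{-1,1\}$ such that, for all $j\in[J]$, all $\rho\in(0,1]$, and all $p\in[0,\rho]^N$ with $\sum_z p(z)\le1$,*
$$\Big|\sum_{z\in W_j}A(z)p(z_1)\cdots p(z_n)\Big|\le\big(2^n\rho^{n-1}\log Z\big)^{1/2}.$$

*Proof.* Choose the signs $A(z)$ independently and uniformly. Fix an integer $K\ge1$, an index $j$, and sets $S_1,\dots,S_n\subseteq[N]$ of size at most $K$. By Hoeffding's inequality,
$$\Big|\sum_{z\in W_j\cap(S_1\times\cdots\times S_n)}A(z)\Big|\le(2K^{n+1}\log Z)^{1/2}$$
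except with probability $2Z^{-K}$. For each $K$ there are at most $J(N+1)^{nK}$ choices. The total failure probability is therefore at most $2\sum_K8^{-K}<1$. Fix $A$ satisfying all these inequalities.

Given $p$, take $K=\lfloor1/\rho\rfloor\ge1/(2\rho)$. Then $p$ is a convex combination of vectors $K^{-1}1_S$ with $|S|\le K$. By multilinearity, the sum in the lemma has absolute value at most $(2K^{1-n}\log Z)^{1/2}$. ∎

The second lemma is proved in Appendix A.

**Lemma 2.2.** *Assume $n\ge2$ and $\tau_n(h)=\infty$. Let $E_k\subseteq[0,1]^n$ be Borel sets whose Lebesgue measures do not tend to zero. Then there are singular $\mu_1,\dots,\mu_n\in\mathcal P_{o(h)}$ on $[0,1]$ such that $(\mu_1\times\cdots\times\mu_n)(E_k)=1$ for infinitely many $k$.*

*Proof of Theorem 2.1.* **Universal mapping.** Fix an integer $R\ge1$ and integer levels $R\le\ell_1<\ell_2<\cdots$. We define signs $A_1,A_2,\dots$ on $[-R,R)^n$, with $A_j$ constant on half-open dyadic cubes of side $2^{-\ell_j}$. For a sign string $w$ of length $j$, write $[w]=\{(A_1,\dots,A_j)=w\}$.

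To obtain $A_j$, apply Lemma 2.1 with $N=2R2^{\ell_j}\le4^{\ell_j}$ to the $2^{j-1}$ sets $[w]$ with $w$ of length $j-1$. Since $\ell_j\ge j$, we have $\log Z\le6n\ell_j$. Put
$$\epsilon_P(\ell)=\big(6n2^n\,\ell\,\omega_P(2^{-\ell})^{n-1}\big)^{1/2},\qquad \Sigma_R=[-R,R)^n\setminus[-R+1,R-1)^n .$$
Apply the conclusion of the lemma to the restrictions of $P$ to $[-R,R)$ and to $[-R+1,R-1)$. For $w$ of length $j-1$, this gives $|\int_{\Sigma_R\cap[w]}A_j\,dP^n|\le2\epsilon_P(\ell_j)$. Moreover,
$$2P^n(\Sigma_R\cap[w,\pm1])=P^n(\Sigma_R\cap[w])\pm\int_{\Sigma_R\cap[w]}A_j\,dP^n .$$
By induction, every string $w$ of length $J$ satisfies
$$\big|2^JP^n(\Sigma_R\cap[w])-P^n(\Sigma_R)\big|\le\sum_{j=1}^J2^j\epsilon_P(\ell_j).\tag{3}$$

The shells $\Sigma_R$ partition $\mathbb R^n$. For each $k$, use this construction on each shell, with levels depending on $(k,R)$ as specified below. Set
$$U_k=\sum_{j\ge1}2^{-j}\,\frac{1+A_j}2,\qquad f_k=G^{-1}(U_k).$$
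Since $h$ is monotone, $\liminf_\ell\ell\,h(2^{-\ell})^{n-1}$ is finite in case (a) and zero in case (b).

**Part (a).** Take all levels from an infinite set on which $\ell\,h(2^{-\ell})^{n-1}$ is bounded, and require $\ell_1\ge k$. For $P\in\mathcal P_{o(h)}$, we have $\epsilon_P(\ell)\to0$ along this set. So for fixed $R$ and $J$, the right side of (3) tends to zero as $k\to\infty$. By dominated convergence over $R$, each value of $(A_1,\dots,A_J)$ has probability tending to $2^{-J}$. Hence $U_k$ converges in law to the uniform distribution. As the limit is continuous, the convergence holds in KS distance, and $\Pr(U_k\in\{0,1\})\to0$. This proves (a).

**Part (b).** Choose the levels so that
$$\big(6n2^n\ell_j\,h(2^{-\ell_j})^{n-1}\big)^{1/2}\le4^{-j}2^{-R}/k .$$
If $P\in\mathcal P_{O(h)}$, then $\omega_P\le Mh$ on $(0,1)$ for some $M$. Put $C_P=M^{(n-1)/2}$. Summing (3) over $R$ shows that each value of $(A_1,\dots,A_J)$ has probability within $2^{-J}C_P/k$ of $2^{-J}$. Thus the law of $(A_j)_{j\ge1}$ lies between $1-C_P/k$ and $1+C_P/k$ times the fair-coin law on all cylinders, and hence on all Borel sets. Taking images gives (2).

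**Part (c).** Choose $y$ with $\gamma:=\operatorname{dist}(G(y),\frac1{n!}\mathbb Z)>0$. Summing over permutations $\sigma$ of $[n]$, define
$$\psi_k(x)=\frac1{n!}\sum_{\sigma}1\{f_k(x_{\sigma(1)},\dots,x_{\sigma(n)})\le y\}-G(y).\tag{4}$$
This function is symmetric and satisfies $\gamma\le|\psi_k|\le1$ everywhere. Also $|\int\psi_k\,dP^n|\le\operatorname{err}_{\rm KS}(f_k,P)$.

Let $E_k$ be whichever of $\{\psi_k>0\}$ and $\{\psi_k<0\}$ has the larger measure in $[0,1]^n$. Lemma 2.2 gives $\mu_1,\dots,\mu_n$ with $|\int\psi_k\,d(\mu_1\times\cdots\times\mu_n)|\ge\gamma$ for infinitely many $k$.

For nonempty $S\subseteq[n]$, the mixture $P_S=|S|^{-1}\sum_{i\in S}\mu_i$ is singular and belongs to $\mathcal P_{o(h)}$. The polarization identity gives
$$n!\int\psi_k\,d(\mu_1\times\cdots\times\mu_n)=\sum_{S\ne\emptyset}(-1)^{n-|S|}|S|^n\int\psi_k\,dP_S^n .$$
Therefore some $S$ satisfies $\limsup_k\operatorname{err}_{\rm KS}(f_k,P_S)\ge n!\,\gamma/(2n)^n$. ∎

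The next corollary gives one sequence of simulators for all absolutely continuous seeds and all Hölder seeds together. This class contains uncountably many mutually singular distributions, for example those with i.i.d. biased binary digits. It is therefore not dominated, and [1, Thm. 5.2] does not apply to it.

**Corollary 2.1.** *Fix $\beta>1$ and any $Q$. There are simulators $f_k:\mathbb R^2\to\mathbb R$ such that $\operatorname{err}_{\rm TV}(f_k,P)\to0$ whenever*
$$\limsup_{r\to0}P([x-r,x+r])\big(\log\tfrac1r\big)^\beta<\infty\quad\text{for }P\text{-almost every }x .$$

*Proof.* Use Theorem 2.1(b) with $n=2$ and $h(r)=(\log\frac1r)^{-\beta}$. The hypothesis makes $P$ continuous, so the sets
$$B_M=\{x:P([x-r,x+r])\le Mh(r)\text{ for all }r\in(0,1)\}$$
are closed. They satisfy $P(B_M)\to1$ as $M\to\infty$, and $P(\cdot\mid B_M)\in\mathcal P_{O(h)}$. Hence $\limsup_k\operatorname{err}_{\rm TV}(f_k,P)\le2(1-P(B_M))$ for all large $M$. ∎

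Proposition 2.1 and Theorem 2.1 also give exact sample sizes. For $n=1$, apply the proposition to a gauge with a larger logarithmic exponent.

**Corollary 2.2.** *Assume $Q$ is continuous and $h(r)=(\log\frac1r)^{-\beta}$ with $\beta>0$. The least $n$ for which $\mathcal E_{\rm KS}(\mathcal P^{(n)}_{o(h)},Q)\asymp0$ is $1+\lceil1/\beta\rceil$.*

### 2.3 Arbitrary continuous seed distributions

Without a gauge, no simulator does better in the worst case than one that uses only the relative order of the samples.

**Theorem 2.2.** *Assume $n\ge1$ and $\mathcal P$ is $\mathcal P_{\rm c}$ or $\mathcal P_{\rm c}\setminus\mathcal P_{\rm ac}$. For every $Q$,*
$$\inf_{\{f_k\}}\ \sup_{P\in\mathcal P}\ \limsup_{k\to\infty}\operatorname{err}_{\rm KS}(f_k,P)=\gamma_n(Q).$$
*If $Q$ is continuous, this value is $1/(2\,n!)$, and the corresponding value for TV is $1$.*

*Proof.* For continuous $P$, the order pattern of the samples is uniform over $n!$ possibilities. Map the $j$th pattern to $G^{-1}((j-\frac12)/n!)$. The output distribution function at $y$ is then a multiple of $1/n!$ nearest to $G(y)$. This gives the upper bound.

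For the lower bounds, let $\chi_k$ be symmetric Borel colorings of $[0,1]^n$ with a fixed finite set of colors. Fix $m>n$. By Ramsey's theorem there is $M$ such that every coloring of the $n$-subsets of $[M]$ with these colors has a monochromatic $m$-subset. By a union bound, the probability that all $n$-subsets of $m$ independent uniform points have the same $\chi_k$-color is at least $\binom Mm^{-1}$.

Thus, for some color $c$, the sets $E_k\subseteq[0,1]^m$ on which all $n$-subsets have color $c$ have measures that do not tend to zero. Apply Lemma 2.2 in dimension $m$ with $h(r)=(\log\frac1r)^{-1/m}$. The mixture $P=\frac1m\sum_i\mu_i$ is singular and continuous. Its $n$ samples come from distinct components except with probability at most $\zeta=\binom n2/m$. Hence
$$P^n(\chi_k=c)\ge1-\zeta\quad\text{for infinitely many }k.$$

For KS, let $\chi_k$ be the sign of the function (4). The error is then at least $\gamma(1-\zeta)-\zeta$ infinitely often. Let $m\to\infty$ and optimize over $y$.

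For TV, partition $\mathbb R$ into $b$ intervals of $Q$-measure $1/b$. Let $\chi_k(x)$ be the set of intervals hit by $f_k$ on the permutations of $x$. Such a set has at most $n!$ members, so the error is at least $1-\zeta-n!/b$ infinitely often. Let $m,b\to\infty$. ∎

## 3 Universal Simulation from Discrete Seed Distributions

Let $p_*=\max_xP(\{x\})$. The output of any simulator has an atom of mass at least $p_*^n$. For continuous $Q$, the KS error is therefore at least $\frac12p_*^n$, which is the optimal error when $P$ is known [1, Cor. 2.1]. On a finite alphabet $\mathcal X$, the universal bound in [1] is larger by a factor $(n+1)^{|\mathcal X|}$. We show that asymptotically no factor is needed.

**Theorem 3.1.** *Assume $\mathcal X\subset\mathbb R$ is a given countable set and $Q$ is continuous. There are simulators $f_n:\mathcal X^n\to\mathbb R$ such that, for every fixed distribution $P$ on $\mathcal X$,*
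$$\operatorname{err}_{\rm KS}(f_n,P)=\big(\tfrac12+o(1)\big)p_*^n\qquad(n\to\infty).$$

We need some notation. For a finite multiset $Z\subset(0,1)$, put
$$e_Z(y)=|Z\cap[0,y]|-|Z|y,\qquad y\in[0,1],$$
and call $\sup_y|e_Z(y)|$ its *discrepancy*. The grid $\Gamma_N=\{(j-\frac12)/N:j\in[N]\}$ has discrepancy $\frac12$. We use two elementary facts.

* **(F1)** Suppose points $z$ carry non-negative weights $w_z$ of total $M$, and each point moves by at most $\eta$. Then $\sup_y|\sum_zw_z(1\{z\le y\}-y)|$ increases by at most $\eta M$. Indeed, the new weighted count at $y$ lies between the old counts at $y-\eta$ and $y+\eta$.
* **(F2)** If two multisets of size $N$ have discrepancies $A$ and $A'$, then their $j$th smallest points differ by at most $(A+A')/N$. Indeed, these points lie within $A/N$ and $A'/N$ of $j/N$.

Fix an integer $m\ge2$ and $\delta,\epsilon\in(0,1)$. Implied constants and thresholds on $n$ below depend only on these three numbers. Put $D=\lceil\log^2n\rceil$. For $s\in[m]$ and $u\in\mathbb Z_{\ge0}^{m-s}$ with $|u|:=\sum_iu_i\le D$, put
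$$N_u=\frac{n!}{(n-|u|)!\prod_iu_i!}\,s^{n-|u|},\qquad r^u=\prod_ir_i^{u_i}.$$
For large $n$ we have $s^n\le N_u\le s^ne^{o(n)}$ uniformly in $u$. For fixed $u$ we have $N_u=\Theta(n^{|u|}s^n)$.

The following lemma, proved in Appendix B, provides the cancellation between types.

**Lemma 3.1.** *Let $n$ be large. Suppose some points of $\Gamma_{s^n}$, at mutual distances at least $10s^{-n}$, are reserved, and each is labeled by one index $u$ with $|u|\le D$. Then there are multisets $Z_u\subset(0,1)$ of size $N_u$ and discrepancy $O(1)$ such that $Z_u$ contains the reserved points labeled $u$, and*
$$\Big|\sum_{|u|\le D}r^ue_{Z_u}(y)\Big|\le\tfrac12+6\epsilon\quad\text{for all }y\in[0,1],\ r\in[0,1-\delta]^{m-s}.\tag{5}$$

*Proof of Theorem 3.1.* We first treat the alphabet $[m]$ and the uniform target. Let $\mathcal K$ be the set of distributions $p$ on $[m]$ in which every $p_i$ either equals $p_*$ or is at most $(1-\delta)p_*$. For large $n$, we construct $f:[m]^n\to(0,1)$ with KS error at most $(\frac12+7\epsilon)p_*^n$ for all $p\in\mathcal K$.

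For $S\subseteq[m]$ of size $s\ge1$, let $C_{S,u}$ be the set of words whose letter counts outside $S$ equal $u$. Then $|C_{S,u}|=N_u$. Put $H_S=\bigcup_{|u|\le D}C_{S,u}$, so that $|H_S|\le s^ne^{o(n)}$.

Let $O_s$ be the set of words that lie in $H_S$ for at least two sets $S$ of size $s$. A word in $H_S\cap H_{S'}$ has at most $2D$ letters outside $S\cap S'$. So $O_1=\emptyset$ for large $n$, and $|O_s|\le(s-1)^ne^{o(n)}$ for $s\ge2$. All these sets are unions of type classes.

**Universal mapping.** Initially, place the words of each type class $T$ on the grid $\Gamma_{|T|}$. We modify this placement in stages $s=1,\dots,m$, maintaining that every type class has discrepancy $n^{O(1)}$. There are at most $(n+1)^m$ types, so every union of type classes then has discrepancy $n^{O(1)}$ as well. Stage $s$ has two steps.

*Step 1 (for $s\ge2$).* Cut $[0,1]$ into $\lceil(s-\frac12)^n\rceil$ equal intervals. Each contains $n^{O(1)}$ words of $O_s$ and exponentially many points of $\Gamma_{s^n}$. Move the words of $O_s$, each within its interval, to distinct grid points whose indices are divisible by $10$. By (F1), the discrepancy of each type class increases by $o(1)$.

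*Step 2.* For each $S$ of size $s$, reserve the positions of the words in $O_s\cap C_{S,u}$ with label $u$, and apply Lemma 3.1. Move the words of $C_{S,u}\setminus O_s$, in increasing order of position, onto the unreserved points of $Z_u$.

The old and new multisets both have discrepancy $n^{O(1)}$, and their common size is at least $s^n/2$. By (F2), each word moves by at most $n^{O(1)}/|C_{S,u}\setminus O_s|$. By (F1), every type class keeps discrepancy $n^{O(1)}$. The sets $H_S\setminus O_s$ with $|S|=s$ are disjoint, so these moves do not conflict.

At the end of stage $s$, the positions of the classes $C_{S,u}$ satisfy (5) for every $S$ of size $s$. The later stages move each word by at most $m(s+\frac12)^{-n}=o(1/|H_S|)$ in total. By (F1), the final placement $f$ still satisfies (5), with an additional term $o(1)$.

**Error analysis.** Given $p\in\mathcal K$, take $S=\{i:p_i=p_*\}$ and $r=(p_i/p_*)_{i\notin S}$. We have
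$$\Pr(f(X^n)\le y)-y=\sum_{x\in[m]^n}p^n(x)\big(1\{f(x)\le y\}-y\big).$$
A word in $C_{S,u}$ has probability $p_*^nr^u$. So $H_S$ contributes at most $(\frac12+6\epsilon+o(1))p_*^n$ in absolute value. A word outside $H_S$ has probability at most $p_*^n(1-\delta)^D$. Grouped by type, these words contribute at most $n^{O(1)}(1-\delta)^Dp_*^n=o(p_*^n)$. This proves the claim for $\mathcal K$.

Finally, identify $\mathcal X$ with a set of positive integers. For $j\ge2$, let $n_j$ be a threshold for the claim with $m=j$ and $\delta=\epsilon=1/j$, chosen strictly increasing in $j$. For $n_j\le n<n_{j+1}$, replace each letter $x$ by $\min(x,j)$, apply the map $f$ above, and then apply $G^{-1}$.

For fixed $P$ and all large $j$, the law of $\min(X,j)$ has the same largest mass $p_*$ and belongs to the corresponding $\mathcal K$. The error is therefore at most $(\frac12+7/j)p_*^n$. The matching lower bound was noted at the start of this section. ∎

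## 4 Concluding Remarks

For a continuous target, the critical modulus of continuity for universal simulation is $r$ with one sample and $(\log\frac1r)^{-1/(n-1)}$ with $n\ge2$ samples. Over all continuous seeds, not knowing the seed raises the optimal KS error from $0$ to $1/(2\,n!)$. On a known countable alphabet, it costs asymptotically nothing for each fixed seed.

Some cases are not decided here. When $0<\tau_n(h)<\infty$, Theorem 2.1 settles the KS problem for $\mathcal P_{o(h)}$, but neither the TV problem nor the problem for $\mathcal P_{O(h)}$. Its simulators come from the probabilistic method, and we make no claim about efficiency. Theorem 3.1 is pointwise in $P$ and assumes that the alphabet is known.

## Appendix A: Proof of Lemma 2.2

Pull the sets $E_k$ back to $\Omega^n$. By inner regularity we may assume that they are compact, with $\limsup_k\lambda^n(E_k)>0$.

A *frame* of level $\ell$ is a tuple $V=(V_1,\dots,V_n)$, where each $V_i$ is a set of cylinders of level $\ell$. Choose one uniform point in each cylinder of each $V_i$, all independently. A *transversal* is an $n$-tuple whose $i$th entry is one of the points chosen for $V_i$. Let $d(V,E)$ be the probability that all transversals lie in $E$. This is $1$ if some $V_i$ is empty. For compact $F\subseteq\Omega^n$, define the *cost*
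$$a(V,F)=-\log_2\limsup_{k\to\infty}d(V,F\cap E_k)\ \ge0 .$$

**Claim A.1.** *If $a(V,F)<\infty$, there are arbitrarily large $k$ with $a(V,F\cap E_k)\le2a(V,F)+1$.*

*Proof.* Let $W_k$ be the event that all transversals lie in $F\cap E_k$. Along a subsequence, $1_{W_k}$ converges weakly in $L^2$ to a function $w$ with $\mathbb Ew=2^{-a(V,F)}$. Along this subsequence,
$$\lim_k\lim_{k'}\Pr(W_k\cap W_{k'})=\mathbb Ew^2\ge2^{-2a(V,F)} .$$
Since $\Pr(W_k\cap W_{k'})=d(V,F\cap E_k\cap E_{k'})$, the claim follows. ∎

The next claim doubles the cylinders in one coordinate. Some cylinders may have to be discarded, but each discarded cylinder lowers the bound on the cost.

**Claim A.2.** *Let $V$ have level $\ell$, with $|V_i|\le K$ and $a(V,F)<\infty$, and let $L\ge1$ be an integer. There are $B\subseteq V_i$ and a frame $V'$ of level $\ell+L+1$ such that:*

* *$V'_i$ consists of two distinct subcylinders of each member of $V_i\setminus B$;*
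* *for $i'\ne i$, $V'_{i'}$ consists of one subcylinder of each member of $V_{i'}$;*
* *$a(V',F)\le2a(V,F)-2L|B|+3K$.*

*Proof.* Fix $k$ with $d:=d(V,F\cap E_k)>0$. Let $\xi$ be the collection of points chosen in the coordinates other than $i$. Call a point $x$ *admissible* if all transversals formed from $\xi$ with $x$ in position $i$ lie in $F\cap E_k$. For $v\in V_i$, let $w_v(\xi)$ be the relative measure of the admissible points in $v$. Then $d=\mathbb E\prod_vw_v$.

Put $B(\xi)=\{v:w_v(\xi)<2^{-L}\}$. It has at most $2^K$ possible values, so some value $B$ contributes at least $2^{-K}d$ to this expectation. Removing the factors indexed by $B$ gives
$$\mathbb E\Big[1\{B(\xi)=B\}\prod_{v\notin B}w_v\Big]\ge2^{L|B|-K}d .$$

Now choose two independent uniform points in each $v\notin B$. Given $\xi$ with $B(\xi)=B$, the probability that both are admissible and lie in distinct cylinders of level $\ell+L+1$ is at least
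$$w_v(w_v-2^{-L-1})\ge w_v^2/2 .$$
By Cauchy–Schwarz, this happens for all $v\notin B$ with probability at least $2^{2L|B|-3K}d^2$.

Condition on the cylinders of level $\ell+L+1$ that contain these points and the points of $\xi$. Some outcome is a frame $V'$ of the required form with
$$d(V',F\cap E_k)\ge2^{2L|B|-3K}d^2 .$$
There are only finitely many pairs $(B,V')$. One of them recurs infinitely often along a sequence of $k$ that attains the upper limit defining $a(V,F)$. ∎

**Construction.** Start with $V_i=\{\Omega\}$ for all $i$ and $F=\Omega^n$. The initial cost $A_0$ is finite. Fix an integer $c\ge2^{n+1}(A_0+13)$. Since $\tau_n(h)=\infty$, we can choose integers $0=t_0<t_1<\cdots$ such that, for $j\ge1$,
$$2\big(4nc4^j/\ell\big)^{1/(n-1)}\le h(2^{-\ell-1})/j\quad\text{for all }\ell\ge t_j.\tag{6}$$

We proceed in rounds $t=0,1,\dots$. *Phase $j$* consists of the rounds $t_j\le t<t_{j+1}$.

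* Just before phase $j\ge1$, use Claim A.1 to replace $F$ by $F\cap E_{k_j}$, where $k_1<k_2<\cdots$.
* In round $t$ of phase $j$, apply Claim A.2 to $i=1,\dots,n$ in turn, with $K=2^t$ and $L=L_t:=c4^j2^{(n-1)t}$.

At the start of round $t$, each $V_i$ has at most $2^t$ members. Give each of them weight $2^{-t}$. Let $b_t$ be the total weight discarded in round $t$, over all coordinates.

**The discarded weight.** Let $2^{nt}\alpha_t$ be the cost at the start of round $t$, and $2^{n(t+1)}\alpha_t'$ the cost at its end. The $n$ applications of Claim A.2 give
$$2^{n(t+1)}\alpha_t'\le2^{n}2^{nt}\alpha_t-2L_t2^tb_t+3\cdot2^{t+n}.$$
Equivalently,
$$0\le\alpha'_t\le\alpha_t-2^{1-n}c4^jb_t+3\cdot2^{-(n-1)t}.\tag{7}$$
Since $n\ge2$, the last terms sum over $t$ to at most $6$.

Write $A_j=\alpha_{t_j}$. By (7) and Claim A.1, $A_{j+1}\le2(A_j+6)+1$. Hence $A_j+13\le2^j(A_0+13)$, and all costs are finite. Summing (7) over phase $j$ gives
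$$\sum_{t_j\le t<t_{j+1}}b_t\le\frac{2^{n-1}(A_j+6)}{c4^j}\le2^{-j-2}.$$
Thus every $V_i$ always has total weight at least $\frac12$.

**The limit measures.** Let $\ell_t$ be the level at the start of round $t$. We have $\ell_{t+1}-\ell_t=n(L_t+1)$ and $L_{t+1}\ge2L_t$. Hence $\ell_t\ge2t$ and $\ell_{t+1}\le4nL_t$.

Let $C_i$ be the intersection, over all rounds, of the unions of the cylinders in $V_i$. In each round, spread the weight of each cylinder uniformly over it. Take a subsequential weak limit and normalize it to a probability measure $\mu_i$. This measure is supported on $C_i$, and it gives mass at most $2^{1-t}$ to each cylinder of level $\ell_t$.

Let $I$ have level $\ell\in[\ell_t,\ell_{t+1})$, where round $t$ lies in phase $j\ge1$. Then $\ell\ge t_j$, and (6) gives
$$\mu_i(I)\le2^{1-t}\le2\big(4nc4^j/\ell\big)^{1/(n-1)}\le h(2^{-\ell-1})/j .$$
So (1) holds. Also $\lambda(C_i)\le2^{t-\ell_t}\to0$, so the image of $\mu_i$ on $[0,1]$ is singular.

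Finally, fix $j\ge1$. From phase $j$ onward, $F\subseteq E_{k_j}$, the cost is finite, and all $V_i$ are nonempty. So every box $v_1\times\cdots\times v_n$ with $v_i\in V_i$ meets $E_{k_j}$. Since $E_{k_j}$ is closed, $C_1\times\cdots\times C_n\subseteq E_{k_j}$. The images of $\mu_1,\dots,\mu_n$ on $[0,1]$ have the required properties. ∎

## Appendix B: Proof of Lemma 3.1

If $s=m$, take $Z_0=\Gamma_{s^n}$. Assume $s<m$. Choose an integer $L\ge1$ with $\sum_{|u|\ge L}(1-\delta)^{|u|}\le\epsilon$. Call $u$ *heavy* if $|u|<L$, and *light* if $L\le|u|\le D$. We first separate the heavy points from one another. We then use the far more numerous light points to cancel their error.

Consider a finite set whose gaps, including those at $0$ and $1$, are at most $2s^{-n}$. To *insert* reserved points into it, replace a nearest point of the set by each reserved point. The reserved points are at least $10s^{-n}$ apart, so the counting function changes by at most $1$ everywhere.

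**Heavy indices.** For heavy $u$, insert the reserved points labeled $u$ into $\Gamma_{N_u}$. For $u=0$ this changes nothing. Put
$$N^*=\max_{|u|<L}N_u,\qquad \eta=n^{1/2-L}s^{-n}=o(1/N^*).$$
An interval of length $1/(2N^*)$ contains at most $\nu:=2\,\#\{u:|u|<L\}$ heavy points. Every heavy point is at least $1/(2N^*)$ from $0$ and $1$.

Move the unreserved heavy points one at a time, each by at most $3\nu\eta$, to a position farther than $2\eta$ from all other heavy points. This is possible because the available interval has length $6\nu\eta$, while the other points exclude length at most $4\nu\eta$. Call the resulting sets $Z_u$, and write $e_u=e_{Z_u}$. By (F1), $|e_0|\le\frac12+o(1)$ and $|e_u|\le2$.

Let $\sigma(t)=(1-t)/2$ on $[0,1]$, $\sigma(t)=-(1+t)/2$ on $[-1,0)$, and $\sigma(t)=0$ elsewhere. Define
$$b_u(y)=\sum_{z\in Z_u}\sigma\Big(\frac{y-z}\eta\Big),\qquad g_u=e_u-b_u .$$
The summands have disjoint supports, also for different heavy $u$. So at each $y$ at most one $b_u(y)$ is nonzero, and $|b_u|\le\frac12$. The jumps of $b_u$ and $e_u$ coincide. Hence $g_u$ is Lipschitz with constant $O(1/\eta)$. It satisfies $g_u(0)=g_u(1)=0$ and $|g_u|\le3$.

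**Light indices.** On $[0,1-\delta]^{m-s}$ put
$$\phi(r)=\max\{0,\,1-\max_ir_i/\epsilon\},\qquad t_0=1-\phi,\qquad t_u(r)=r^u\quad(0<|u|<L).$$
All the $t_u$ vanish at $0$. The monomials of degree at least $L$ span an algebra that separates points and whose only common zero is $0$. By the Stone–Weierstrass theorem there are polynomials $q_u=\sum_{|v|\ge L}c_{uv}r^v$, independent of $n$, with
$$\sum_{|u|<L}\sup_r|q_u-t_u|\le\epsilon .$$
For large $n$ their degrees are at most $D$. For light $v$, put
$$M_v(y)=N_vy-\sum_{|u|<L}c_{uv}g_u(y).$$
Only finitely many $c_{uv}$ are nonzero, and $1/\eta=o(N_v)$ for the corresponding $v$. So $M_v$ increases continuously from $0$ to $N_v$, with slope at least $N_v/2$.

The points $M_v^{-1}(j-\frac12)$, $j\in[N_v]$, therefore have gaps at most $2/N_v\le2s^{-n}$. Insert the reserved points labeled $v$ to obtain $Z_v$. Then
$$\Big|e_{Z_v}+\sum_{|u|<L}c_{uv}g_u\Big|\le\tfrac32 .$$
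In particular, all the discrepancies are $O(1)$.

**The total error.** Multiply the last inequality by $r^v$ and sum over light $v$. This shows that $\sum_{|u|\le D}r^ue_{Z_u}$ is within $\frac32\epsilon$ of
$$\sum_{|u|<L}\big(r^ub_u+(r^u-q_u)g_u\big).$$
Replacing each $q_u$ by $t_u$ changes this expression by at most $3\epsilon$, and turns it into
$$\Phi=\sum_{|u|<L}r^ub_u+\phi\,g_0 .$$

Suppose first that $b_u(y)=0$ for all heavy $u\ne0$. Then $\Phi=(1-\phi)b_0+\phi e_0$, so $|\Phi|\le\frac12+o(1)$.

Otherwise $b_u(y)\ne0$ for exactly one heavy $u$, which is nonzero, and $\Phi=r^ub_u+\phi e_0$. If $\phi(r)=0$, then $|\Phi|\le\frac12$. If $\phi(r)>0$, then $r^u<\epsilon$, so $|\Phi|\le\frac12+\frac\epsilon2+o(1)$.

In all cases the left side of (5) is at most $\frac12+5\epsilon+o(1)$, uniformly in $y$ and $r$. This proves the lemma. ∎

## References

[1] L. Yu, Beyond the central limit theorem: Universal and non-universal simulations of random variables by general mappings, arXiv:1808.01750, 2018.

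[2] J. von Neumann, Various techniques used in connection with random digits, *Nat. Bur. Standards Appl. Math. Ser.* 12, 1951.

[3] P. Elias, The efficient construction of an unbiased random sequence, *Ann. Math. Statist.* 43, 1972.

[4] M. Hayashi, Second order asymptotics in fixed-length source coding and intrinsic randomness, arXiv:cs/0503089.

[5] G. Seroussi and M. J. Weinberger, Optimal algorithms for universal random number generation from finite memory sources, arXiv:1412.2192.

[6] B. Chor and O. Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, *SIAM J. Comput.* 17, 1988.

[7] M. Zimand, Two sources are better than one for increasing the Kolmogorov complexity of infinite sequences, *Theory Comput. Syst.* 46, 2010.

[8] J. Bourgain, The discretized sum-product and projection theorems, *J. Anal. Math.* 112, 2010.

[9] T. Kővári, V. T. Sós and P. Turán, On a problem of K. Zarankiewicz, *Colloq. Math.* 3, 1954.

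[10] P. Erdős, On extremal problems of graphs and generalized graphs, *Israel J. Math.* 2, 1964.

[11] H. G. Eggleston, Two measure properties of Cartesian product sets, *Quart. J. Math.* 5, 1954.

[12] Z. Buczolich, Product sets in the plane, sets of the form $A+B$ on the real line and Hausdorff measures, *Acta Math. Hungar.* 65, 1994.

[13] S. Mazurkiewicz, Sur les suites de fonctions continues, *Fund. Math.* 18, 1932.

[14] R. Laver, Products of infinitely many perfect trees, *J. London Math. Soc.* (2) 29, 1984.
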